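\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Err}{Err}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rmark}{\rho_{\mathrm{mark}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}

\title{Online Caching with Delayed Machine Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for caching with next-arrival predictions assume that each prediction is available as soon as its request is made. We ask what can be achieved if it is delivered $d$ requests later.

Even for exact predictions, the answer separates three classes of algorithms that all have constant competitive ratio when there is no delay. For a cache of size $k$ and delay $d=k$, the optimal ratio is $(2+o(1))\sqrt{k}$ for deterministic algorithms, $\Theta(\sqrt{\log k})$ for randomized marker-based algorithms, and $\Theta(1)$ for general randomized algorithms. The deterministic ratio has a phase transition of width $\sqrt{k}$ around $d=k$, and we find its leading constant whenever $d/k\to1$. The general randomized ratio is $(1+o(1))\min(d/k,\ln k)$ whenever this minimum tends to infinity.

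Up to constant factors, we determine all three ratios for every delay with exact predictions. For deterministic and general randomized algorithms we also do so for every level of $\ell_1$ prediction error, using algorithms that do not know the error.
\end{abstract}

\section{Introduction}

A caching algorithm serves a sequence of requests with a cache of $k$ elements, and pays for each request that is not in the cache. The best competitive ratio is $k$ for deterministic algorithms \cite{ST85}, and the harmonic number $H(k)$ for randomized ones \cite{Fiat91,ACN00}. Lykouris and Vassilvitskii \cite{LV18} showed that one can do better if every request carries a prediction of when the same element will next arrive. Guarantees are then stated in terms of $\eta/\opt$, where $\eta$ is the total $\ell_1$ error of the predictions and $\opt$ is the optimal offline cost.

Rohatgi \cite{Roh20} discovered that the error should be measured in units of $k$. To gain this factor he left the class of marker-based algorithms, and occasionally evicted a uniformly random element, even one that had just been used. Later work settled the dependence on the error.

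\begin{theorem}[\cite{Wei20,SPDD26}]\label{thm:prior}
On inputs with $\eta/\opt\le\epsilon$, the optimal competitive ratio is $\Theta(\min(k,1+\epsilon/k))$ for deterministic algorithms, and $\Theta(\min(\log k,1+\log(1+\epsilon/k)))$ for randomized algorithms.
\end{theorem}

These results treat prediction as instantaneous. A learned model may be much slower than a cache hit, and if it runs in the background, further requests go by before it answers. Rohatgi's algorithms suggest that this need not be fatal. They only read predictions of unmarked elements, which were made in an earlier phase, and a random eviction postpones the next miss without reading any prediction. So how late can the predictions be?

We study the model in which the prediction for request $i$ is delivered at time $i+d$. Write $\rdet(k,d,\epsilon)$, $\rmark(k,d,\epsilon)$ and $\rrand(k,d,\epsilon)$ for the optimal ratios of deterministic, randomized marker-based, and general randomized algorithms on inputs with $\eta/\opt\le\epsilon$. Throughout, $k\ge2$, all hidden constants are absolute, and $x_+=\max(x,0)$. The deterministic ratio is governed by
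$$F=F(k,d)=\begin{cases}k/(k-d)&\text{if }d\le k-\sqrt{k},\\ 2\sqrt{k}+d-k&\text{otherwise.}\end{cases}$$

\begin{theorem}\label{thm:det}
With exact predictions, $\rdet(k,d,0)\le F+O(\sqrt F)$. If $k\to\infty$ and $d/k\to1$, then $\rdet(k,d,0)=(1+o(1))F$. For all $k$, $d$ and $\epsilon$,
$$\rdet(k,d,\epsilon)=\Theta\left(\min\left(k,\ (d-k)_++\frac{k+\epsilon}{(k-d)_++\sqrt{k+\epsilon}}\right)\right).$$
\end{theorem}

Thus exact predictions give a deterministic algorithm a constant ratio at delay $0.99k$, and no asymptotic advantage at delay $1.01k$. Randomization removes this threshold.

\begin{theorem}\label{thm:rand}
Let $\lambda=\min(d/k,\ln k)$. With exact predictions, $\lambda-4\le\rrand(k,d,0)\le\lambda+O(\sqrt{1+\lambda})$. For all $k$, $d$ and $\epsilon$,
$$\rrand(k,d,\epsilon)=\Theta\left(\min\left(\log k,\ 1+\frac dk+\log\left(1+\frac\epsilon k\right)\right)\right).$$
\end{theorem}

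The threshold returns if the algorithm may not evict marked elements. Under delay, Rohatgi's departure from marking is therefore needed even when the predictor makes no mistakes.

\begin{theorem}\label{thm:mark}
With exact predictions,
$$\rmark(k,d,0)=\begin{cases}\Theta\left(\sqrt{\log\left(2+\frac{k}{k-d+1}\right)}\right)&\text{if }d\le k,\\[6pt] \Theta\left(\sqrt{\log k}+\log\min(d-k,k)\right)&\text{if }d>k.\end{cases}$$
\end{theorem}

The table lists some values for exact predictions.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
&$d\le 0.99k$&$d=k$&$d=2k$&$d\ge k\ln k$\\\hline
deterministic&$\Theta(1)$&$(2+o(1))\sqrt k$&$\Theta(k)$&$\Theta(k)$\\
randomized marker-based&$\Theta(1)$&$\Theta(\sqrt{\log k})$&$\Theta(\log k)$&$\Theta(\log k)$\\
randomized&$\Theta(1)$&$\Theta(1)$&$\Theta(1)$&$(1+o(1))\ln k$
\end{tabular}
\end{center}
We do not determine $\rmark$ for inexact predictions, or the leading constant of $\rdet$ when $d/k$ stays away from $1$.

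\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:tech} explains the main ideas and their sources. The upper bounds follow: marker-based in Section~\ref{sec:mark}, deterministic in Section~\ref{sec:det}, and randomized in Section~\ref{sec:rand}. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Traditional caching}

The requests are $z_1,\dots,z_n$, and the cache starts empty. On a miss, the requested element is loaded, and if the cache is full a \emph{victim} is evicted. The cost is the expected number of misses on an input fixed in advance. Filling the cache costs at most $\opt$, so it is enough to count evictions. If there is any eviction, then $k\le\opt$.

Our competitive ratios have no additive constant. The classical bounds of $k$ for LRU and $H(k)$ for the algorithm of \cite{ACN00} hold in this form (for the latter, see \cite[Section 4.2]{SPDD26}). Logarithms are to base $2$ unless written $\ln$.

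\subsection{Delayed ML advice}

Let $y_i$ be the first time after $i$ at which $z_i$ is requested, or $n+1$ if there is none. The values $y_i\le n$ are distinct. Request $i$ has a prediction $h_i$ with error $\Err_i=|h_i-y_i|$, and $\eta=\sum_i\Err_i$.

The \emph{delay} is an integer $d\ge0$ known to the algorithm. When it serves $z_t$, the algorithm knows $z_1,\dots,z_t$ and the predictions $h_i$ with $i\le t-d$. The case $d=0$ is the model of \cite{LV18}. An algorithm can ignore a prediction for a while, so the optimal ratios are non-decreasing in $d$. We write
$$s=k-d,$$
which may be negative.

\begin{definition}
The \emph{entry} of a cached element is the index of its latest request. Entry $i$ is \emph{ripe} at time $t$ if $i<t-d$.
\end{definition}

Our algorithms only read predictions of ripe entries. An element gets a new entry each time it is requested.

\subsection{Marker-based algorithms}

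Cut the input greedily into \emph{phases}, each as long as possible subject to containing at most $k$ distinct elements. An element is \emph{marked} if it has been requested in the current phase. An algorithm is \emph{marker-based} if it never evicts a marked element. An element of a phase is \emph{clean} if it does not occur in the preceding phase.

\begin{lemma}[\cite{Fiat91}]\label{lem:clean}
The number of clean elements, summed over all phases, is at most $2\,\opt$.
\end{lemma}

\subsection{Eviction chains}

If entry $v$ is evicted at time $t$ and $y_v\le n$, then there is another eviction at time $y_v$. Joining each eviction to this successor partitions the evictions into \emph{chains} \cite{LV18,Roh20}. We call $y_v-t$ the \emph{duration} of the eviction. For algorithms that work in phases, we cut chains at phase boundaries. If a phase starts with the elements of the preceding phase in the cache, it has one chain for each clean element.

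Suppose a victim $v$ is drawn from a weighted set of entries, with probability proportional to weight. Call the eviction \emph{deep} if the entries $j$ with $y_j\le y_v$ carry at least half of the weight.

\begin{claim}\label{claim:deep}
The eviction is deep with probability at least $1/2$. After a deep eviction, entries carrying at least half of the weight are requested by the time of the next eviction of the chain, if there is one.
\end{claim}

\begin{proof}
In order of next arrival, the victims that are not deep form a prefix with less than half of the weight. The next eviction of the chain is at time $y_v$.
\end{proof}

We often count evictions through events called \emph{successes}, which may depend on the whole input. If each eviction succeeds with probability at least $p$ given the execution so far, then the expected number of evictions is at most $1/p$ times the expected number of successes.

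\section{Our techniques and related work}\label{sec:tech}

Suppose the optimal algorithm has evicted an element that we still hold. Once its prediction is available, and if it is exact, evicting the ripe entry with the largest prediction is at least as good as evicting that element. The problem is to get through the preceding $d$ steps cheaply.

If $K$ entries are ripe, the best of them stays away for at least $K$ steps. But near $d=k$ there may be almost no ripe entries. Our deterministic algorithms create them by evicting the \emph{most recently used} element. We call this a \emph{stall}. The adversary can request that element again at once, but it then spends a step in which every other entry ages. After $a$ stalls at least $s+a$ entries are ripe, so the wait costs about $a+k/(s+a)$. Indeed,
\begin{equation}\label{eq:F}
F=\min\left\{a+\frac{k}{s+a}\ :\ a\ge0,\ s+a>0\right\}.
\end{equation}
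For the matching lower bound, the adversary must react to the algorithm while keeping every delivered prediction true. We arrange this so that the algorithm pays a miss for each additional prediction that is of use to it.

Stalls also give the leading constant for randomized algorithms. Repeated uniform evictions can cost about two misses per chain in $k$ steps. A single uniform eviction followed by stalls costs only one further miss per $k$ steps, because its $k$ possible continuations never miss at the same time. This is the averaging argument behind the $k$-server lower bound of Manasse, McGeoch and Sleator \cite{MMS90}, used here for an upper bound.

A marker-based algorithm faces the trade-off \eqref{eq:F} on a logarithmic scale. At $d=k$, about $a$ random evictions thin out the recent unmarked entries by a factor $2^a$. Each use of the predictions then shrinks the unmarked set by that factor, for a total cost of about $a+(\log k)/a$.

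Several tools come from earlier work. Charging evictions to elements that the optimum has dropped is close to the arguments of \cite{LPR99,Wei20} and to the colored eviction graph of \cite{SPDD24}. Charging short durations to inversions is due to Rohatgi \cite{Roh20} and Wei \cite{Wei20}. Our error-tolerant deterministic algorithm cycles through eviction rules along each chain, as \textsc{AlternatingOracle} \cite{SPDD24} does, with a stall in place of its random eviction. Our error-tolerant randomized algorithm is essentially \textsc{RankOracle} \cite{SPDD26} with a waiting period. Its analysis follows that paper, where Claim~\ref{claim:deep} also appears.

The expense of prediction has been studied before by limiting the number of queries \cite{IKPP22,SE24}, with each query answered immediately. We know of no earlier competitive analysis of caching with delayed predictions.

\section{Marker-based algorithm}\label{sec:mark}

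In this section the predictions are exact. Let $\sigma=|s|+1$ and $\Lambda=\log(2+k/\sigma)$.

\paragraph{Algorithm description} At the start of a phase, \textsc{dmarker} ranks the cached entries by recency, with rank $1$ the most recent. Rank $r$ gets weight $1/(r+\sigma)$. Each chain alternates between two rules. An odd-numbered eviction draws an unmarked entry with probability proportional to weight. An even-numbered eviction takes the ripe unmarked entry with the largest prediction, or any unmarked entry if none is ripe.

\paragraph{Algorithm analysis} Fix a phase beginning at time $t_0$. Just before an eviction, let $u$ be the number of unmarked entries in the cache and $W$ their total weight. Neither increases during the phase, and initially $W\le\ln(1+k/\sigma)\le\Lambda$.

\begin{claim}\label{claim:shrink}
Consider an even-numbered eviction with values $u$ and $W$. At the next eviction of its chain, every unmarked entry has rank at most $u-s$, and there are at most $W(u+2\sigma)$ of them.
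\end{claim}

\begin{proof}
Let the even-numbered eviction be at time $t$. The cache holds $k-u$ marked elements, so $t\ge t_0+k-u$. The entry of rank $r$ is at most $t_0-r$, so it is ripe if $r>u-s$. All ripe unmarked entries are requested by the time the victim returns. Those that remain have rank at most $u-s$, and hence weight at least $1/(u+2\sigma)$.
\end{proof}

Now follow one chain. By Claim~\ref{claim:deep}, it makes $O(\sqrt\Lambda)$ deep evictions before $W\le2^{-\sqrt\Lambda}/3$. From then on, while $u>\sigma$, each even-numbered eviction multiplies $u$ by at most $3W\le2^{-\sqrt\Lambda}$. So after $O(\sqrt\Lambda)$ further evictions we have $u\le\sigma$.

After one more even-numbered eviction, all unmarked entries have rank at most $\sigma-s=1+2(d-k)_+\le2\sigma$. There are at most $R=\min(k,\sigma-s)$ of them, and their weights are within a factor $3$ of each other. Hence only $O(1+\log R)$ more deep evictions are possible.

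At least half of the evictions of a chain are odd-numbered, and each of these is deep with probability at least $1/2$. Summing over chains with Lemma~\ref{lem:clean} gives the upper bounds of Theorem~\ref{thm:mark}.

\begin{theorem}
With exact predictions, \textsc{dmarker} has competitive ratio $O(\sqrt\Lambda+\log R)$.
\end{theorem}

\section{Deterministic algorithms}\label{sec:det}

Counting clean elements loses a factor of two. To get leading constants, we compare with the optimum directly. The next lemma holds for every execution of every algorithm that evicts only on a miss.

\begin{lemma}\label{lem:witness}
The chains can be cut into at most $2\,\opt$ \emph{segments}, and each segment can be assigned an entry, its \emph{witness}, so that:
\begin{enumerate}
\item the witness is in the cache just before each eviction of the segment;
\item there are at most $\opt$ distinct witnesses;
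\item of two segments with the same witness, one ends before the other begins.
\end{enumerate}
\end{lemma}

\begin{proof}
Run an optimal algorithm alongside ours, and let it serve each request first. The two caches agree when they first become full. From then on, let $X$ be the set of elements that only we hold, and $Y$ the set that only the optimum holds. We maintain a perfect matching between $X$ and $Y$.

When the optimum misses, the requested element leaves $X$ or enters $Y$, and its victim enters $X$ or leaves $Y$. Delete the pairs that lost a member. At most one element on each side is now unmatched, and these form a new pair.

When we miss, the requested element is in $Y$. Assign our eviction to its pair. If the optimum holds our victim, the victim replaces the requested element in the pair, and we regard the pair as continuing. Otherwise our victim leaves $X$. We then delete the pairs that lost a member and form at most one new pair.

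An element enters $X$ only when the optimum evicts it. So the last case occurs at most $\opt$ times, and at most $2\,\opt$ pairs are ever formed. The evictions assigned to a pair are consecutive in a chain, and they form a segment. Its witness is the entry of the member in $X$, which is not requested while the pair exists. Every witness is an entry evicted by the optimum, and it belongs to one pair at a time.
\end{proof}

Call an eviction \emph{linked} if it is not the last of its segment. If a linked eviction has victim $v$ and witness $q$, then the next eviction with witness $q$ is at time $y_v\le n$, and $y_v<y_q$. This has an immediate consequence.

\begin{claim}\label{claim:ends}
Suppose the predictions are exact. If an eviction has a ripe witness and takes the ripe entry with the largest prediction, then it is not linked.
\end{claim}

A \emph{stall} at time $t$ evicts entry $t-1$.

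\begin{claim}\label{claim:stall}
Suppose the cache is full and $a\ge0$ stalls occurred at times in $(t-d,t)$. Then at least $s+a$ cached entries are ripe at time $t$.
\end{claim}

\begin{proof}
The unripe entries are among the $d$ indices $t-d,\dots,t-1$. The stalls have evicted $a$ of these.
\end{proof}

\subsection{Exact predictions}

If $d>2k$ then $F>k$, and LRU meets the bound we want. So assume $d\le2k$.

\paragraph{Algorithm description} Let $K=\max(s,\lceil\sqrt k\rceil)$ and $m=\lceil\sqrt F\rceil+1$. The evictions numbered $m,2m,\dots$ in each chain are \emph{probes}. The algorithm \textsc{stall} evicts the ripe entry with the largest prediction in two situations: if at least $K$ entries are ripe, or if the eviction is a probe and some entry is ripe. Otherwise it stalls.

\paragraph{Algorithm analysis} Let $N$ be the number of evictions. At most $N/m$ are probes, and at most $2\,\opt$ are not linked. By Claim~\ref{claim:ends}, each segment has at most $m$ evictions at which its witness is ripe.

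Every other eviction is linked, is not a probe, and occurs in $(q,q+d]$, where $q$ is its witness. Fix $q$. The stalls among these evictions are made with fewer than $K$ ripe entries, so by Claim~\ref{claim:stall} there are at most $K-s$ of them. Each of the rest takes the last to return of at least $K$ entries, and so has duration at least $K$. There are at most $d/K+1$ of those. Therefore
$$(1-1/m)N\le(K-s+d/K+2m+3)\,\opt.$$
By the choice of $K$, we have $K-s+k/K\le F+1$. Since $d\le2k$, we also have $(d-k)_+/K\le\sqrt{(d-k)_+}\le\sqrt F$. This proves the following.

\begin{theorem}
With exact predictions and $d\le2k$, \textsc{stall} has competitive ratio at most $F+O(\sqrt F)$.
\end{theorem}

\subsection{Predictions with errors}

With errors, the best value of $K$ depends on $\eta$. The next algorithm gives up a constant factor, and in return $K$ appears only in the analysis.

\paragraph{Algorithm description} Along each chain, \textsc{cycle} repeats four moves in order:
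\begin{enumerate}
\item evict the ripe entry with the largest prediction;
\item evict the ripe entry with the smallest prediction;
\item stall;
\item evict the least recently used element.
\end{enumerate}
If no entry is ripe, moves 1 and 2 are replaced by stalls.

\paragraph{Algorithm analysis} We first bound the error needed to make move 1 short. This is a version of the inversion lemma of \cite{Roh20}, with ties at time $n+1$ taken into account.

\begin{lemma}\label{lem:inv}
Consider $N$ applications of move 1, each made with at least $K$ ripe entries and with a victim $v$ satisfying $y_v\le n-K$. Their total duration is at least $KN-4\eta$.
\end{lemma}

\begin{proof}
If such an eviction has duration $\delta<K$, at most $\delta$ ripe entries are requested by time $y_v$. So we can select $K-\delta$ pairs $(v,j)$ with $y_j>y_v$ and $h_j\le h_v$. It suffices to show that at most $4\eta$ pairs are selected in all.

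Each pair has $\Err_v+\Err_j\ge y_j-y_v$. Charge it to a member whose error is at least $(y_j-y_v)/2$. The times $y_v$ are distinct, so an entry $j$ is charged at most $2\Err_j$ times as the second member. An entry $v$ is charged at most $2\Err_v$ times as the first member. This is clear if $2\Err_v\ge K$. Otherwise the times $y_j$ of its charged pairs are less than $n$, and hence distinct.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $1\le K\le k$ be an integer. Suppose either that $K=s$, or that $K>s$ and $d\ge k/2$. Then \textsc{cycle} has cost
$$O\big((1+K-s+d/K)\,\opt+\eta/K\big).$$
\end{lemma}

\begin{proof}
We cut each segment into $O(1)$ \emph{runs} and designate one move in each run. A run of length $r$ contains at least $(r-4)/4$ designated moves other than its last eviction. There are $O(\opt)$ runs, so it suffices to count these moves.

For a witness $q$, call the times in $(q,q+d]\cup[h_q-K,h_q+K]$ \emph{critical}. Cut the segments of $q$ at the endpoints of these intervals. In a run at non-critical times, $q$ is ripe. If the run precedes $h_q-K$, designate move 1. Each counted victim has $h_v\ge h_q$ and $y_v<h_q-K$. If the run follows $h_q+K$, designate move 2. Each counted victim has $h_v\le h_q$ and $y_v>h_q+K$. All these victims have error at least $K$, so there are at most $\eta/K$ of them in total.

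Next consider the critical times of $q$. If $K>s$, partition them into $O(1)$ intervals of at most $d$ times each, which is possible because $d\ge k/2$. Split each interval just after its $(K-s)$-th stall, or at its end if it has fewer stalls. Cut the runs accordingly. Designate move 3 in the first parts. This counts $O(K-s)$ moves per witness.

By Claim~\ref{claim:stall}, at least $K$ entries are ripe throughout the second parts. If $K=s$, this holds at all critical times. In these remaining runs, designate move 1. The counted moves with witness $q$ have disjoint intervals $(t,y_v]$ consisting of critical times, so their total duration is at most $d+2K+1$. Over all witnesses, at most $K\le\opt$ counted moves have $n-K<y_v\le n$. By Lemma~\ref{lem:inv}, the others number at most $((d+2K+1)\,\opt+4\eta)/K$.
\end{proof}

\begin{theorem}
On inputs with $\eta/\opt\le\epsilon$, \textsc{cycle} has competitive ratio $O(\min(k,G))$, where $G=(d-k)_++x^2/(s_++x)$ and $x=\sqrt{k+\epsilon}$.
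\end{theorem}

\begin{proof}
Move 4 with witness $q$ evicts an entry that is at most $q$. At the first eviction with witness $q$, the cache holds at most $k$ such entries, and no more are ever added. Designating move 4 in every segment therefore gives ratio $O(k)$.

If $d>2k$ or $x>k$, then $G\ge k/2$ and we are done. Otherwise we apply Lemma~\ref{lem:cycle}, noting that $G\ge1/2$. If $s\ge x/2$, take $K=s$ to get ratio $O(1+x^2/s)=O(G)$. If $s<x/2$, then $d>k/2$, and $K=\lceil x\rceil$ gives ratio $O((d-k)_++x)=O(G)$.
\end{proof}

\section{Randomized algorithms}\label{sec:rand}

\subsection{Exact predictions}

\paragraph{Algorithm description} The algorithm \textsc{rstall} divides time into blocks of length $B=\lceil\sqrt{k(d+k)}\rceil$. The first eviction of a chain within a block is called a \emph{head}. A head takes the ripe entry with the largest prediction, or stalls if no entry is ripe. The second eviction of the chain in the block takes a uniformly random entry of the cache. Its later evictions in the block are stalls.

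\paragraph{Algorithm analysis} We bound the number of evictions per head, and then the number of heads.

\begin{claim}
Condition on the execution before a uniformly random eviction. The expected number of later evictions of its chain in the same block is at most $B/k$.
\end{claim}

\begin{proof}
Let the random eviction be at time $t$. If its victim is $v$, the later evictions are at times $t_1=y_v$ and $t_{j+1}=y_{t_j-1}$, for as long as these lie in the block and are at most $n$. This increasing sequence depends only on $v$ and the input.

The $k$ sequences are disjoint. Indeed, any term equals $y_i$ for exactly one $i$. If $i<t$, it must be the first term, and $v=i$. If $i\ge t$, it must be a later term, and the preceding term is $i+1$. Working backwards, any term determines $v$. So the $k$ sequences have total length at most $B$.
\end{proof}

\begin{claim}
With exact predictions, every execution has at most $(d/B+6)\,\opt$ heads.
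\end{claim}

\begin{proof}
At most $4\,\opt$ heads are first or last in their segment. Consider any other head, with witness $q$. It is linked, so by Claim~\ref{claim:ends} it occurs in $(q,q+d]$. This interval meets at most $d/B+2$ blocks. The preceding eviction of the segment is in an earlier block, so the head is the first eviction with witness $q$ in its block.
\end{proof}

The expected number of evictions is thus at most $(2+B/k)(d/B+6)\,\opt$.

\begin{theorem}
With exact predictions, \textsc{rstall} has competitive ratio at most $d/k+O(\sqrt{1+d/k})$.
\end{theorem}

When $d/k>\ln k$ we use an $H(k)$-competitive algorithm instead. This gives the first upper bound of Theorem~\ref{thm:rand}.

\subsection{Predictions with errors}

We now show that the costs of delay and error add. It is convenient to let the algorithm reload elements at phase boundaries. An ordinary algorithm can simulate it, and on each miss evict an element that is absent from the simulated cache. This standard conversion does not increase the number of loads.

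\paragraph{Algorithm description} At the start of a phase, \textsc{wait} restores the cache to the $k$ elements of the preceding phase. Call their entries \emph{old}. After the first $d$ steps of the phase they are all ripe, and the algorithm ranks them by decreasing prediction. From then on it keeps a \emph{batch} of unmarked cached entries, from which entries leave when requested or evicted. If the batch is empty at a miss at time $t$, it is first refilled with all unmarked cached entries having $h_i\le t-k$.

At each miss, the algorithm picks one of four moves uniformly at random:
\begin{enumerate}
\item evict a uniformly random entry;
\item evict a uniformly random unmarked entry;
\item evict an unmarked entry, giving weight $r^{-2}$ to rank $r$;
\item evict a uniformly random entry of the batch.
\end{enumerate}
A move is replaced by move 1 if it is not yet available or its set is empty. An unmarked entry always exists at a miss, since a phase has at most $k$ distinct elements.

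\paragraph{Algorithm analysis} Fix a phase after the first, with $\ell$ clean elements. It has $\ell$ chains. This phase and the preceding one contain $k+\ell$ elements, so only $\ell$ of them are outside the cache at any time. In particular, the next restoration costs at most $\ell$. Let $M$ be the number of old entries with error at least $k$.

\begin{lemma}
The expected number of evictions in the phase is
$$O\big(\ell\cdot\min(\log k,\ d/k+\log(2+M/\ell))\big).$$
\end{lemma}

\begin{proof}
Every success defined below has conditional probability at least $1/8$. For the first bound, a success is a deep move 2. Each chain has at most $1+\log k$ of these.

For the second bound, consider a miss at time $t$, and call an old entry \emph{pending} if $y_i>t$. If fewer than $4\ell$ are pending, any move 2 is a success, and there are at most $4\ell$ such successes.

Otherwise, let $Z$ be a fixed set of $4\ell$ old entries with the largest values $y_i$, and let $\mu$ be a median of their predictions. All of $Z$ is pending. All but at most $\ell$ pending entries are in the cache, and those are unmarked. Use the first of the following cases that applies.

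\emph{Case 1: $t$ is among the first $d$ steps, or $|t-\mu|<k$.} A success is a move 1 whose victim is not requested in the next $k/2$ steps. Each chain has at most $2d/k+6$ of these.

\emph{Case 2: $t\le\mu-k$.} The old entries with $h_i\ge\mu$ occupy the first ranks. At least $2\ell$ of them are pending, and those that are not have error at least $k$. So at least $\ell$ unmarked cached entries have rank at most $M+2\ell$. The total weight $W$ available to move 3 is therefore at least $\ell/(M+2\ell)^2$.

If $W\ge2/\ell$, a success is a move 3 that takes a rank at most $\ell$. These ranks carry at least half of $W$, since $\sum_{r>\ell}r^{-2}\le1/\ell$. There are at most $\ell$ such successes. If $W<2/\ell$, a success is a deep move 3. By Claim~\ref{claim:deep} and the two bounds on $W$, each chain has at most $2+2\log(2+M/\ell)$ of these.

\emph{Case 3: $t\ge\mu+k$.} At least $\ell$ cached entries of $Z$ have $h_i\le\mu\le t-k$. A batch formed during this case includes all such entries, so it is nonempty for as long as the case applies. The misses in this case are consecutive, so they use at most two batches. Every member of a batch has error at least $k$, so a batch has size at most $M$.

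If the batch has at most $\ell$ entries, any move 4 is a success, which gives at most $\ell$ successes per batch. Otherwise a success is a deep move 4, which gives at most $1+\log(2+M/\ell)$ successes per chain and batch.
\end{proof}

Over all phases, $\sum\ell\le2\,\opt$ and $\sum M\le\eta/k$. By concavity, and because $c\log(2+A/c)$ increases with $c$,
$$\sum\ell\log(2+M/\ell)\le2\,\opt\cdot\log\left(2+\frac{\eta}{2k\,\opt}\right).$$

\begin{theorem}
On inputs with $\eta/\opt\le\epsilon$, \textsc{wait} has competitive ratio $O(\min(\log k,\ 1+d/k+\log(1+\epsilon/k)))$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

All our inputs use $k+1$ elements, so a full cache omits exactly one, the \emph{hole}. Evicting the element that returns last shows that $\opt\le k+n/k$. In each construction, $n$ tends to infinity while $k$ and $d$ are held fixed.

\subsection{Deterministic algorithms}

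Against a deterministic algorithm we may build the input adaptively, and choose each prediction when it is delivered. If that prediction points to the future, we must then keep to it.

Assume $d\ge1$, fix an integer $L\ge2$, and let $\gamma=L/(L-1)$. Some elements will be \emph{committed}, meaning that a future time is reserved for their next request. The first $k+1$ requests are distinct. At each later time $t$, we choose $z_t$ by the first rule that applies.
\begin{enumerate}
\item If $t$ is reserved for an element, request it. It is no longer committed.
\item If the hole is not committed, request it. Call this an \emph{attack}.
\item Request the least recently requested element that is not committed.
\end{enumerate}
For every $t>d$, we choose $h_{t-d}$ right after $z_t$. If $z_{t-d}$ has been requested again by then, we give its true next arrival. Otherwise we commit $z_{t-d}$ to the earliest time after $\max(t,k+1)$ that is neither reserved nor a multiple of $L$, and we predict that time.

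After $n$ steps, we append $O(k)$ requests to honor the outstanding reservations, repeating the previous request at unreserved times. The undelivered predictions are set to their true values. All predictions are then exact.

\begin{claim}\label{claim:queue}
Suppose an element is committed at time $t>k+1+d$, and there are $a$ attacks in $(t-d,t]$. Then the number $Q$ of committed elements satisfies $Q\le s+1+a$, and the new reservation is at most $t+\gamma Q+1$.
\end{claim}

\begin{proof}
The committed elements are exactly those not requested in $(t-d,t]$. Within this window, only an attack can repeat an element of the window. Indeed, rule 1 requests an element last seen more than $d$ steps earlier. Rule 3 requests an element last seen at time $t-d$ or earlier, because $z_{t-d}$ was one of its candidates throughout. So the window has at least $d-a$ distinct elements, and $Q\le k+1-(d-a)$.

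The new reservation is no later than the $Q$-th non-multiple of $L$ after $t$, which is at most $t+\lceil\gamma Q\rceil$.
\end{proof}

An \emph{episode} is an interval $(t',t'']$ between consecutive misses. It ends with an attack or with a reserved request. Multiples of $L$ are never reserved, so an episode that ends with an attack has length at most $L$.

If an episode ends with a reserved request, its hole was committed at some time $t<t'+L$. Give the episode the values $a$ and $Q$ of that commitment. The episode lies in $(t-L,t+\gamma Q+1]$, so its length $\ell$ satisfies
\begin{equation}\label{eq:episode}
\ell\le\gamma(s+a+L+2).
\end{equation}
Here we disregard $O(k+d+L)$ steps at the two ends of the input.

\begin{theorem}\label{thm:detlower}
If $k\to\infty$ and $d/k\to1$, then $\rdet(k,d,0)\ge(1-o(1))F$.
\end{theorem}

\begin{proof}
Let $\tau=|s|+\sqrt k$. Then $\tau=o(k)$ and $k/\tau\le F\le2\tau$. Choose $L=\lceil\sqrt{k/\tau}\rceil$, so that $L\to\infty$, $L=o(F)$ and $L\tau=o(k)$.

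Let $A$ be the number of attacks and $R$ the number of misses on reserved requests. Since $\opt\le n/k+O(k)$, it suffices to show $k(A+R)\ge(1-o(1))Fn$. We may therefore assume that $kA\le Fn\le2\tau n$. The episodes ending in attacks then cover at most $LA=o(n)$ steps.

Consider the other episodes. An attack at time $p$ is counted in the value $a$ only for commitments made in $[p,p+d)$. Since $Q\le k+1$, the corresponding episodes lie in an interval of length at most $4k$ when $k$ is large. Episodes are disjoint, so $\sum\ell a\le4kA\le8\tau n$. Hence those with $a>L\tau$ cover at most $8n/L=o(n)$ steps.

Call the remaining episodes \emph{light}. They cover $(1-o(1))n$ steps. By Claim~\ref{claim:queue} they have $Q=o(k)$, so the same count now gives $\sum_{\text{light}}\ell a\le(1+o(1))kA$. There are at most $R$ light episodes, and so
$$(1+o(1))\,k(A+R)\ge\sum_{\text{light}}\ell\left(a+\frac k\ell\right).$$
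Finally, use \eqref{eq:F} at the point $a+L+2$, together with \eqref{eq:episode}. This gives $F\le a+L+2+\gamma k/\ell$. Thus $a+k/\ell\ge(1-o(1))F$ for every light episode.
\end{proof}

\begin{corollary}\label{cor:detlower}
For all $k$ and $d$, $\rdet(k,d,0)=\Omega(\min(k,F))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:detlower} holds along every sequence with $k\to\infty$ and $d/k\to1$. So there are constants $\delta>0$ and $k_0$ such that $\rdet(k,d,0)\ge F/2$ whenever $k\ge k_0$ and $|d-k|\le\delta k$. For larger $d$, monotonicity gives $\Omega(k)$. For smaller $d$, or for $k<k_0$, the quantity $\min(k,F)$ is bounded.
\end{proof}

If errors are allowed, the adversary can also attack an element whose prediction has been delivered.

\begin{lemma}\label{lem:errlower}
Let $d\le k$, let $2\le L\le k$ be an integer, and put $c=k/L$. Then $\rdet(k,d,40c(s+c))\ge c$.
\end{lemma}

\begin{proof}
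After $k+1$ distinct requests, request the hole at every multiple of $L$, again calling this an attack. At all other times request the least recently requested element. The cost is at least $n/L-O(k)$, so the ratio is at least $c-o(1)$. Every $2k+2$ consecutive requests include all elements, so $\opt\ge\lfloor n/(2k+2)\rfloor$.

After time $t$, say that the $j$-th least recently requested element is \emph{due} at the $j$-th non-multiple of $L$ after $t$. When a prediction is to be delivered, give the true next arrival if it has already occurred. Otherwise give the element's due time, and call the element \emph{announced} until its next request.

The announced elements are those absent from the last $d$ requests. If there is one, only attacks can repeat an element within those requests. So at most $Q=s+2+c$ elements are announced at once, and they are the least recently requested ones.

Only attacks cause errors. An attack lowers the due time of each other announced element by at most $2$. If the attacked element is announced, it arrives at most $2Q$ steps before it is due. The first and last $O(k)$ requests contribute $O(k^2)$ error, so $\eta\le4Qn/L+O(k^2)$. For large $n$,
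$$\eta/\opt\le12c(s+3c)+o(1)\le40c(s+c).\qedhere$$
\end{proof}

For $d\le k$ and $\epsilon>0$, put $c^*=\min(k,\epsilon/(s+\sqrt\epsilon))$, so that $c^*(s+c^*)\le\epsilon$. If $c^*\ge40$, Lemma~\ref{lem:errlower} with $L=\lceil40k/c^*\rceil$ gives $\rdet(k,d,\epsilon)=\Omega(c^*)$. If $c^*<40$, that bound is trivial. By monotonicity it extends to $d>k$, with $s_+$ in place of $s$. Finally,
$$(d-k)_++\frac{k+\epsilon}{s_++\sqrt{k+\epsilon}}\le F+\frac{\epsilon}{s_++\sqrt\epsilon}.$$
Together with Corollary~\ref{cor:detlower}, this completes the proof of Theorem~\ref{thm:det}.

\subsection{Marker-based algorithms}

We use random inputs with exact predictions, in which each phase consists of $k$ distinct requests. Consider a phase beginning at time $t_0$ with the element omitted from the preceding phase. For $1\le r\le k$, the element requested at time $t_0-r$ has \emph{rank} $r$. We assign the ranks to the times $t_0+1,\dots,t_0+k$ by a random bijection, independently for each phase. The last of these times begins the next phase.

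At time $t_0+k-u$, exactly $u$ ranked elements are still to come. For $u\ge1$, the hole of a marker-based algorithm is one of them. The predictions of ranks $r<u-s$ have not yet been delivered. Predictions for requests of the current phase depend only on the next bijection, so they reveal nothing about this one.

\begin{theorem}
If $d\le k$, then $\rmark(k,d,0)=\Omega\big(\sqrt{\log(2+k/(s+1))}\big)$. If $d>k$, then $\rmark(k,d,0)\ge H(\min(d-k,k))-1$.
\end{theorem}

\begin{proof}
Since $\opt\le k+n/k$, it suffices to bound the expected number of misses per phase.

Let $d\le k$, and let $J$ be the largest nonnegative integer with $2(s+1)2^{J(J+2)}\le k$. If there is no such $J\ge2$, the bound is trivial. Divide the ranks, in increasing order, into classes $C_0,\dots,C_J$. For $i<J$, class $C_i$ has size $n_i=(s+1)2^{(i+1)(J+2)}$, and $C_J$ takes the rest.

Allocate times to classes in stages $J,J-1,\dots,0$. Stage $i$ requests half of what remains of each class below $C_i$, and then all that remains of $C_i$. This allocation is deterministic. Within each class, assign ranks to the allocated times uniformly at random, independently of the other classes.

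Consider the end of stage $i\ge2$. The class $C_{i-1}$ has been halved at most $J$ times, so $u\ge n_{i-1}/2^J=4n_{i-2}$. The ranks in $C_0,\dots,C_{i-2}$ are at most $2n_{i-2}<u-s$, so none of their predictions has been delivered. If the hole is in one of these classes, it is requested in the next stage with conditional probability $1/2$. If it is in $C_{i-1}$, it is certainly requested. The phase therefore has at least $(J-1)/2$ expected misses, which is the first bound.

Now let $d>k$ and $j=\min(d-k,k)$. Request the ranks above $j$ in a fixed order, and then the ranks $1,\dots,j$ in uniformly random order. None of the latter predictions is delivered before time $t_0+k$. When $u$ elements remain and $2\le u\le j$, the next request misses with probability $1/u$. These probabilities sum to $H(j)-1$.
\end{proof}

By monotonicity, the bound $\Omega(\sqrt{\log k})$ at $d=k$ also holds for $d>k$. This completes the proof of Theorem~\ref{thm:mark}.

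\subsection{Randomized algorithms}

If $y_i\le i+d$ for all $i$, exact predictions only report arrivals that the algorithm has already seen. We build such inputs from phases like those of \cite{Roh20}, with independent random requests followed by a scan.

\begin{theorem}\label{thm:randlower}
For all $k$ and $d$, $\rrand(k,d,0)\ge\min(d/k,\ln k)-4$.
\end{theorem}

\begin{proof}
Let $m=\min(d-2k-1,\lfloor k\ln k\rfloor)$. If $m<0$ the bound is trivial. The first phase requests $k$ distinct elements. Each later phase begins with the element $x$ omitted from the preceding phase, and chooses its own omitted element $q\ne x$ uniformly. It makes $m$ independent uniform requests to the $k$ elements other than $q$, and then requests each of them once.

Every request has $y_i-i\le m+2k+1\le d$, so the predictions carry no information. After filling its cache, the optimum pays at most one miss per phase.

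Consider the moment after $j<m$ random requests of a phase, and let $u$ be the number of elements not yet requested in the phase. Given the past, $q$ is uniform among these $u$ elements. Whatever the hole is, it is requested next with probability at least $(1-1/u)/k$.

A given string of $j$ requests has probability $(u/k)k^{-j}$, and there are at most $(k+1)^j$ strings. Hence $\mathbb E[1/u]\le(1+1/k)^j/k$. The expected number of misses in the phase is at least
$$\frac1k\sum_{j=0}^{m-1}\left(1-\frac{(1+1/k)^j}{k}\right)\ge\frac{m-(1+1/k)^m}{k}\ge\frac mk-1,$$
where the last step uses $m\le k\ln k$. Since $m/k\ge\min(d/k,\ln k)-3$, the theorem follows.
\end{proof}

Skachkov et al.\ \cite[Theorem 1.2]{SPDD26} prove that without delay, every randomized algorithm has ratio $1+\Omega(\min(\epsilon,1+\ln(1+\epsilon/k),\ln k))$ at error level $\epsilon$. By monotonicity this holds for every $d$. Taking the larger of that bound and Theorem~\ref{thm:randlower} completes the proof of Theorem~\ref{thm:rand}.

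\end{document}
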